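# Swap and Count: A Short Proof of the False Positive Bound for Branch and Border

Claude

*Autonomous unpublished manuscript*

## Abstract

When nothing has changed in a time series, why is a shallow random tree unlikely to separate the last $w$ points from the next $w$? How little is needed to prove it? Hooi and Faloutsos bounded this probability to control the false positives of their change detector, Branch and Border (BnB). We reprove their bound by swapping points in pairs, assuming that the window is i.i.d. and independent of the remaining data, and that the alarm threshold is positive. The proof is (a) *short:* its one counting step is that each free choice uses up two cells; (b) *faithful:* it gives the original constants, offline and online; (c) *general:* it uses only symmetry under the swaps. We also show that the independence and positivity conditions, left unstated in the original, cannot simply be omitted.

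## 1 Introduction

How often does a partition-based change detector raise a false alarm? BnB [4] grows $N$ random binary trees. At time $t$, it records the depth $s_{k,t}$ at which tree $k$ first separates the $w$ points before $t$ from the $w$ points starting at $t$. Small depths signal a change.

The main guarantee of [4] (Theorems 6.2 and 6.3 there) says that, when there is no change,

$$P(s_{k,t}\le\lambda)\le(1/2)^{w-p_\lambda},\qquad p_\lambda=2^{\lambda-1},$$

and turns this into an alarm threshold for the whole forest. The delicate point is the exponent. A tree of depth $\lambda$ can have $2^\lambda$ cells, but the bound pays for only half of them.

**Informal Problem 1. (Bounding False Positives)**

- ***Given*** *a window of $2w$ points with no change, and a partition into at most $2p$ cells that carries no information about their order;*
- ***Show*** *directly that the partition separates the two halves with probability at most $2^{p-w}$.*

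We pair each point on the left with one on the right and decide, pair by pair, whether to swap them. If the halves are to be separated, a decision can be free only when the pair lands in two unused cells. This happens at most $p$ times.

This paper makes three contributions:

1. **Proof:** We derive both bounds from the definitions, for positive thresholds and an i.i.d. window independent of the other data (Theorems 5.1 and 5.2). We use no conditioning, binomial coefficients or outside results.
2. **Generality:** The same proof applies whenever swapping pairs preserves the joint law of the tree and the window. This includes independent seasonal data whose period divides $w$.
3. **Scope:** Counterexamples show why the two side conditions are present (Section 5.3).

## 2 Related Work

**The Original Proof** The sketch in [4] conditions on the unordered values in the window and then bounds the chance of separation under a full shuffle. The details are in a supplement that was not available to us, so our comparison is with the published sketch. We know of no later proof.

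**Shuffling Arguments** After this conditioning, the left half is uniform among $\binom{2w}{w}$ subsets. Counting all unions of $2p$ cells gives $4^p/\binom{2w}{w}$, which is not enough. For $w=5$ and $p=4$ it exceeds $1$, while the target is $1/2$.

One can finish by noting that the sets of occupied cells holding exactly $w$ points form an antichain, applying Sperner's theorem [6], and estimating a ratio of central binomial coefficients. That ratio is numerically at least as sharp as the target, but the route needs these extra steps and the full shuffle. Permutation arguments for other change point methods appear in [2, 5].

**Swapping Arguments** Swapping within pairs is a classical idea. It goes back to Fisher's paired randomization test [3]. It is also the form of Vapnik–Chervonenkis symmetrization [7] used by Blumer et al. [1]. There it is followed by a union bound over labelings, which here would give only $2^{2p-w}$.

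We replace that union bound by a direct count. The count is a version of a folklore fact: a connected graph has at most two orientations in which every vertex is a source or a sink. Our contribution is to observe that these two ideas together give exactly the BnB bound.

Table 1 compares the routes.

Table 1: Ways to bound the separation probability with $2p$ cells, for an integer $p\le w$. The first two rows are our own completions of the sketch in [4].

| Route | Bound | Reaches $2^{p-w}$ | No outside theorem | No binomial estimate | Pair swaps suffice |
|---|---|:-:|:-:|:-:|:-:|
| Shuffle, union bound | $4^p/\binom{2w}{w}$ | | ✓ | | |
| Shuffle, Sperner | $\binom{2p}{p}/\binom{2w}{w}$ | ✓ | | | |
| Swap, union bound | $2^{2p-w}$ | | ✓ | ✓ | ✓ |
| **Swap and count** | $2^{p-w}$ | ✔ | ✔ | ✔ | ✔ |

## 3 Problem Definition

### 3.1 Problem Setting

Table 2 lists our notation, which mostly follows [4]. Logarithms are to base 2.

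Table 2: Notation

| Symbol | Meaning |
|---|---|
| $X$ | The data $X_1,X_2,\dots$, of any type |
| $W$ | The window $(X_{t-w},\dots,X_{t+w-1})$ |
| $\mathcal T_1,\dots,\mathcal T_N$ | The trees |
| $d_{lim}$ | Depth limit |
| $s_{k,t}$, $c_t$ | Separation depth and change score |
| $p_\lambda$ | $2^{\lambda-1}$ |
| $X^\sigma$, $W^\sigma$ | Data and window after swapping the pairs in $\sigma$ |

Each tree splits the data space recursively in two, along a randomly chosen feature. A numerical feature is cut at the mean of two uniform draws from the range of the node's training points. An ordinal feature is cut at a random point, and categories are divided at random. Splitting stops at depth $d_{lim}$ or at a single training point.

Offline BnB trains on all the data. The online variant BnBO trains on 250 initial points and scores later windows. We need just one property of this construction: *once the random seed is fixed, reordering the window does not change the trees.* Offline, this holds because no split uses time stamps. Online, the window is not used at all. The seed is independent of the data.

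The root has depth 0. (Counting from 1 would only weaken the claim.) The **cells at depth $\ell$** are the nodes of depth $\ell$ together with any shallower leaves. There are at most $2^\ell$ of them, and they form a partition that is refined as $\ell$ grows. A partition **separates** a window if no cell contains both one of its first $w$ points (the left side) and one of its last $w$ points (the right side).

**Definition 1. (Separation Depth and Change Score [4])** *Let $s_{k,t}$ be the least $\ell\le d_{lim}$ such that the cells of $\mathcal T_k$ at depth $\ell$ separate $W$, or $d_{lim}+1$ if there is none. Let*

$$c_t=d_{lim}+1-\frac1N\sum_{k=1}^N s_{k,t}.$$

The root alone never separates, so $s_{k,t}\ge1$.

### 3.2 Null Hypothesis

**Definition 2. (No Change)** *$H_0$ is the hypothesis that the points of $W$ are i.i.d. and that $W$ is independent of the remaining data.*

In particular, $H_0$ holds for any i.i.d. stream. Only the first clause is written out in [4]. Section 5.3 explains the second.

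**Definition 3. (Swaps)** *For $i=1,\dots,w$, pair $i$ consists of the $i$th and $(w+i)$th points of $W$. For $\sigma\subseteq\{1,\dots,w\}$, we obtain $X^\sigma$ and $W^\sigma$ by exchanging the two points of every pair in $\sigma$.*

## 4 Illustrative Example

Take $w=4$ and a tree of depth 2 with cells $A,B,C,D$. Suppose the four pairs land in

$$\{A,B\},\quad\{C,D\},\quad\{A,B\},\quad\{C,D\}.$$

How many of the 16 swap patterns give a separated window?

For the first pair, we are free to choose which point goes left. This fixes the sides of both $A$ and $B$. The second pair is also free, and it fixes the sides of $C$ and $D$. No unused cells remain, so the last two pairs are forced.

Thus 4 of the 16 patterns work, a fraction of exactly $(1/2)^{w-p_2}$. The number $p_\lambda$ is the largest number of free choices that $2^\lambda$ cells can supply.

## 5 Theoretical Analysis

### 5.1 Swap Symmetry

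**Lemma 5.1.** *Under $H_0$, for every $k$ and $\sigma$,*

$$(\mathcal T_k,W^\sigma)\ \text{ has the same law as }\ (\mathcal T_k,W). \tag{5.1}$$

*Proof.* The datasets $X^\sigma$ and $X$ have the same law and are independent of the seed. With the same seed, they produce the same trees. ∎

This is our only use of $H_0$. The same proof gives (5.1) whenever the observations are independent and the two points of each pair share a law, as for seasonal data with period dividing $w$.

Condition (5.1) also holds whenever the order of the window is uniform given its values and the tree. It therefore covers every situation in which the shuffling argument applies.

### 5.2 Bounds on False Positive Rate

We begin with a single tree (Theorem 6.2 of [4]).

**Theorem 5.1.** *Assume $H_0$, or just (5.1). For $0<\lambda<d_{lim}+1$,*

$$P(s_{k,t}\le\lambda)\le(1/2)^{w-p_\lambda}. \tag{5.2}$$

*Proof.* Let $\Pi$ be the partition given by $\mathcal T_k$ at depth $\lfloor\lambda\rfloor$. It has at most $2p_\lambda$ cells, and $s_{k,t}\le\lambda$ exactly when $\Pi$ separates $W$. Averaging (5.1) over all $\sigma$ gives

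$$P(s_{k,t}\le\lambda)=2^{-w}\,E\big[\#\{\sigma:\Pi\text{ separates }W^\sigma\}\big].$$

Fix $\Pi$ and $W$. Call a pair *fresh* if its points lie in two different cells, neither of which contains a point of an earlier pair. Each fresh pair uses two new cells, so at most $p_\lambda$ pairs are fresh.

Now build a separating $\sigma$ one pair at a time. A fresh pair allows at most two choices. Any other pair allows at most one: either its points share a cell, and separation is impossible, or one of them shares a cell with an earlier point and must go to that point's side. Hence the count is at most $2^{p_\lambda}$. ∎

The bound for the forest (Theorem 6.3 of [4]) follows by a union bound. As printed there, it has $\varepsilon$ on the left and an unspecified $\lambda$ on the right, and the accompanying text concludes that the error is at most $\varepsilon$. We prove both the inequality, with $\lambda$ matched to the threshold, and that conclusion.

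**Theorem 5.2.** *Assume $H_0$, or just (5.1). For every real $\lambda<d_{lim}+1$,*

$$P(c_t\ge d_{lim}+1-\lambda)\le N(1/2)^{w-p_\lambda}. \tag{5.3}$$

*Moreover, for every $\varepsilon>0$ for which the following threshold is defined and positive,*

$$P\Big(c_t\ge d_{lim}+1-\log\big(1+\log\tfrac{\varepsilon}{N}+w\big)\Big)\le\varepsilon. \tag{5.4}$$

*Proof.* The event in (5.3) says that the average of the $s_{k,t}$ is at most $\lambda$, so one of them is at most $\lambda$. This is impossible for $\lambda<1$. For $\lambda\ge1$, sum (5.2) over $k$.

For (5.4), take $\lambda=\log(1+\log\frac\varepsilon N+w)$. If $\lambda<1$, the event is again impossible. Otherwise $p_\lambda\le2^\lambda-1=w+\log\frac\varepsilon N$, so the right side of (5.3) is at most $\varepsilon$. ∎

### 5.3 Role of the Side Conditions

The proof is now complete. Could the two conditions that we made explicit have been left out?

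**Positive Threshold** If $\lambda\ge d_{lim}+1$, the events in (5.2) and (5.3) are certain. Each inequality is then trivial when its right side is at least 1, and false otherwise. For example, (5.2) fails for $d_{lim}=1$, $\lambda=2$, $w=3$. The same holds for (5.4) with a nonpositive threshold. So this condition removes only trivial or false cases.

**Independence from the Other Data** If we assume only that the window is i.i.d., the training data can reveal its order, and (5.2) can fail for BnBO.

Take $w=3$ and $\lambda=2\le d_{lim}$, and let the window be i.i.d. uniform on $[0,1]$. Sort its points and label each by its side. This gives one of 20 equally likely words, independent of the sorted values. A *run* is a maximal block of equal labels.

Place the training points in two tiny clusters, one just below the second run and one just above the second-to-last run. Let the clusters shrink toward those runs. With probability tending to 1, the root cuts between the clusters and each child cuts inside its own cluster. In the limit:

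- The 6 words with two or three runs are always separated.
- The 8 words with four runs are separated when the root cut falls between the two middle runs.
- Words with more runs are never separated by four intervals.

In the second case, rescale the span of the two middle runs to $[0,1]$. The root cut $U$ is then the mean of two independent uniforms, and the window points strictly inside the span are independent uniforms. There are 0, 1 or 2 such points, for 2, 4 and 2 words respectively. The chances of separation are $1$, $E[U]=\frac12$ and $E[2U(1-U)]=\frac5{12}$. Hence

$$P(s_{k,t}\le2)\ \longrightarrow\ \frac{6+2\cdot1+4\cdot\frac12+2\cdot\frac5{12}}{20}=\frac{13}{24}>\frac12=(1/2)^{w-p_2}.$$

A statement covering both algorithms must therefore restrict how the other data depend on the window. We make no claim about offline BnB when (5.1) fails.

## 6 Conclusion

The false positive bound for BnB comes down to one observation: each free swap uses up two cells. In summary:

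1. **Proof:** This gives both bounds of [4] with their original constants, for positive thresholds and an i.i.d. window independent of the other data.
2. **Generality:** The null hypothesis enters only through the swap symmetry (5.1).
3. **Scope:** The bound can fail without positivity and, for BnBO, without any restriction on the other data.
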